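\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[nospace]{cite}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\est}[1]{\widehat{#1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A short proof of the BFS bias formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Breadth First Search (BFS) that is stopped early oversamples nodes of high degree. Kurant, Markopoulou and Thiran gave a formula for the degree distribution it observes after covering a fraction $f$ of a random graph $RG(p_k)$ with given degrees. Their derivation runs the search in continuous time and replaces a random sample size by its mean.

In this paper, we give a complete proof that uses one coin toss per stub and the variance of a sum of independent variables. It needs no continuous time and no limit theorem. It applies to every degree sequence and every traversal rule, and it bounds the error: a traversal that collects $m$ nodes follows the formula with mean squared error at most $2/m$. If the traversal can die out and we condition on its survival, the bound is divided by the survival probability. We also recover the known properties of the bias, and we bound the error of the procedure that corrects for it.
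\end{abstract}

\section{Introduction}

Large networks are often measured by crawling: one starts at a known node, follows links, and stops when the budget runs out. A crawler either counts repeated visits to a node (a random walk) or records each node once (a graph traversal). BFS is a common traversal, and measurements show that it favors nodes of high degree~\cite{Najork,Gjoka}.

Kurant, Markopoulou and Thiran~\cite{KMT} quantified this effect in a random graph $RG(p_k)$ with an arbitrary degree distribution~$p_k$. Their main result \cite[Eq.~(9)]{KMT} is that a traversal covering a fraction $f$ of the nodes is expected to observe the degree distribution
\begin{equation}\label{eq:q}
q_k(f)=\frac{p_k\,\bigl(1-(1-t)^k\bigr)}{f},
\end{equation}
where $t$ is the solution of
\begin{equation}\label{eq:t}
\sum_k p_k\,\bigl(1-(1-t)^k\bigr)=f .
\end{equation}
They give every stub (half-edge) a real index and scan the indices as time passes. They compute expected counts at a fixed time, and read the outcome as a statement about a fixed sample size. This last step is an approximation: at a fixed sample size, Eq.~(\ref{eq:q}) can hold only up to an error term (Section~\ref{sec:comments}). The usual way to justify such a step is to control the whole process, together with the random time at which it stops.

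We show that the process can be dispensed with. Color each stub red with probability~$t$. Without changing the distribution of the traversal, we can make it find the nodes that have a red stub before all the others. These nodes form a set with independent membership, whose expected degree counts are exactly those of Eq.~(\ref{eq:q}). This set and the sample are nested, so the error of the sample lies between two sums of independent variables. Their variances give the result, Theorem~\ref{thm:main}.

{\em Scope.} As in~\cite{KMT}, the graph is static and undirected, and its stubs are matched uniformly at random. We assume nothing about the degrees. For simulations and measurements, see~\cite{KMT,KMT2}.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:techniques} and~\ref{sec:model} define the traversals and the graph model. Section~\ref{sec:analysis} analyzes the bias; the whole proof of the main result is in parts 1--4 of Section~\ref{sec:main}. Section~\ref{sec:correct} treats the bias correction, and Section~\ref{sec:conclusion} concludes.

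\section{Related Work}\label{sec:related}

{\em Analyzing traversals.} The derivation in~\cite{KMT}, repeated in~\cite{KMT2}, adapts the cut-off line of Kim~\cite{Kim} as used by Achlioptas et al.~\cite{ACKM}. Janson and Luczak~\cite{JL} analyze a similar exploration rigorously, in order to find the giant component. They give the stubs exponential lifetimes, apply the Glivenko--Cantelli theorem, and evaluate the resulting limits at random times. Enriquez et al.~\cite{EFMN} use differential equations to study a finer object, the subgraph left unexplored by Depth First Search, under moment conditions and up to a critical coverage.

{\em Weighted sampling without replacement.} It is well known that an exploration of $RG(p_k)$ meets the nodes in degree-weighted order~\cite{KMT,Gile,Joseph}. For such sampling, Ros\'en~\cite{Rosen} derived asymptotic inclusion probabilities of the form that appears in Eq.~(\ref{eq:q}). Fellows~\cite{Fellows} recently used exponential clocks to write the exact probabilities as integrals, which he evaluates numerically. Yu~\cite{Yu} proved that they become more uniform as the sample grows.

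{\em Comparison of proofs.} The shortest complete proof that we can assemble from this literature has four steps:
(i)~identify the order of discovery;
(ii)~embed it in continuous time;
(iii)~prove a law of large numbers for the counting processes of the degree classes;
(iv)~locate the random time of the $m$th discovery and substitute it in these processes.
We keep~(i), replace~(ii) by a coloring, and replace (iii) and~(iv) by a deterministic inequality and one variance. This also yields a bound at every finite size.

{\em Borrowed ideas.} Our red stubs correspond to the stubs of index at most $t$ in~\cite{KMT}; we keep one bit of each index. Comparing a sample of fixed size with a nested sample of independent units goes back to H\'ajek~\cite{Hajek} for uniform sampling. Thorup~\cite{Thorup} uses closely related comparisons for bottom-$k$ and priority sampling. Our contribution is the short proof that results from combining these ideas. We have not found the bounds of Theorems~\ref{thm:main} and~\ref{thm:correct} stated elsewhere.

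\section{Graph exploration techniques}\label{sec:techniques}

Let $G=(V,E)$ have $n$ nodes. A node $v$ of degree $k_v$ owns $k_v$ \emph{stubs}, and each edge joins two stubs, called \emph{partners}. A stub is \emph{free} until its edge has been traversed.

\subsection{Graph traversals}
A traversal keeps a list $S$ of sampled nodes, which initially holds a seed~$v_1$. In each step, it selects a free stub $a$ of a node in $S$ and learns its partner~$b$. Both stubs stop being free, and the owner of $b$ is appended to $S$ if it is new. The rule that selects $a$ may use the earlier steps and private randomness, but nothing else about the edges of~$G$.

Selecting the oldest stub gives BFS, and selecting the newest gives Depth First Search (DFS). Forest Fire and Snowball Sampling skip some stubs at random. Our definition includes Algorithm~1 of~\cite{KMT} under every scheduling discipline. As in that algorithm, a node counts as sampled as soon as it is reached.

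\subsection{Stopping and restarting}
The traversal stops when $S$ has $m$ nodes. It may die out earlier, for example by exhausting a component. We allow, but do not require, a \emph{restart} in that case: the traversal appends an unsampled node, chosen with probability proportional to its degree, and continues. A traversal that always restarts can reach any $m$ up to the number of non-isolated nodes.

\section{Graph model $RG(p_k)$}\label{sec:model}

\begin{table}[t]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$p_k$ & fraction of the $n$ nodes that have degree $k$\\
$\langle k\rangle=\sum_k k\,p_k$ & average degree in $G$\\
$m$, \ $f=m/n$ & sample size and coverage\\
$\est q_k$ & fraction of the nodes of $S$ that have degree $k$\\
$q_k(f)$ & its predicted value, Eq.~(\ref{eq:q})\\
$\langle k^*\rangle=\sum_k k\,q_k(f)$ & predicted average degree in $S$\\
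$\pi_v=1-(1-t)^{k_v}$ & predicted probability that $v\in S$\\
$g(B)=\sum_{v\in B}g(v)$ & total of a function $g$ over a set $B$\\
\hline
\end{tabular}
\end{table}

Fix any degrees $k_v$ with a positive even sum. The graph $RG(p_k)$ is the configuration model: its edges form a uniformly random perfect matching of the stubs, with self-loops and multiple edges allowed. The seed is fixed, or random and independent of the matching. Table~\ref{tab:notation} collects our notation.

Fix an integer $m$ with $1\le m\le n(1-p_0)$, and let $f=m/n$. As $t$ goes from 0 to 1, the left side of Eq.~(\ref{eq:t}) increases continuously and strictly from 0 to $1-p_0$ (we take $0^0=1$). So Eq.~(\ref{eq:t}) has a unique solution $t\in(0,1]$, and it can be rewritten as
\begin{equation}\label{eq:sum}
\sum_{v\in V}\pi_v=m,\qquad \pi_v=1-(1-t)^{k_v}.
\end{equation}

\section{Analyzing the Node Degree Bias}\label{sec:analysis}

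\subsection{Exploration with replacement (baseline)}
At equilibrium, a random walk on a connected graph is at $v$ with probability $k_v/2|E|$~\cite{Lovasz}. It therefore observes the degree distribution $k\,p_k/\langle k\rangle$. We use this only for comparison.

\subsection{Exploration without replacement (Main Result)}\label{sec:main}
Our bound will not depend on the seed, so we condition on~$v_1$. Call a stub \emph{outside} if its owner is not in the current list~$S$.

\smallskip
\subsubsection{New nodes come from uniform draws}\label{sec:draws}
Given the steps made so far, the free stubs are matched uniformly. So the partner of $a$ is uniform among the other free stubs, which include all the outside ones. We can thus simulate a step by first deciding, with the correct probability, whether the partner is outside. If it is not, we pick it uniformly among the other free stubs of~$S$. If it is, we make a \emph{draw}: we pick an outside stub uniformly and append its owner to~$S$. A restart is also a draw, and only draws add nodes.

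\smallskip
\subsubsection{Red stubs first}
Before the run, color each stub red with probability $t$, independently. Carry out every draw as follows:
\begin{quote}
\emph{Pick uniformly among the red outside stubs if there are any, and among all outside stubs otherwise.}
\end{quote}
The colors are used nowhere else.

This does not change the distribution of the run. Indeed, fix the history up to some draw, and two stubs $b,b'$ that are still outside. Both were outside at every earlier draw, and neither was picked. Exchanging their colors therefore preserves the number of red outside stubs at each earlier draw, and the color of each picked stub. Hence it preserves the probability of the history given the coloring. It also preserves the probability of the coloring. So, given the history alone, $b$ and $b'$ are equally likely to be picked, and the draw is uniform.

\smallskip
\subsubsection{Two nested sets}
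Let $T$ consist of $v_1$ and all nodes that have a red stub. The nodes $v\ne v_1$ belong to $T$ independently, with probabilities~$\pi_v$. As long as some node of $T$ is unsampled, there is a red outside stub, so the next draw adds a node of~$T$. Therefore the final sample satisfies
\begin{equation}\label{eq:nested}
S\subseteq T\qquad\text{or}\qquad T\subseteq S .
\end{equation}

\subsubsection{Expected sampled degree distribution}
Take any function $g:V\to[0,1]$ and let $h=1-g$. Define
\begin{gather*}
D=g(S)-\sum_v\pi_v\,g(v),\\
X=g(T)-\sum_v\pi_v\,g(v),\qquad Y=h(T)-\sum_v\pi_v\,h(v).
\end{gather*}
Suppose that $|S|=m$. Then $h(S)-\sum_v\pi_v h(v)=-D$, by Eq.~(\ref{eq:sum}). Since $g,h\ge0$, the first case of Eq.~(\ref{eq:nested}) gives $-Y\le D\le X$, and the second gives $X\le D\le -Y$. In both cases,
\begin{equation}\label{eq:between}
|D|\le\max(|X|,|Y|).
\end{equation}

Now $X=\sum_v g(v)\,\xi_v$ and $Y=\sum_v h(v)\,\xi_v$, where the variables $\xi_v=1_{\{v\in T\}}-\pi_v$ are independent. For $v\ne v_1$ we have $\Mean[\xi_v]=0$ and $\Mean[\xi_v^2]\le\pi_v$, while $|\xi_{v_1}|\le1$. All cross terms vanish and $g^2+h^2\le1$, so
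\begin{align}
\Mean\bigl[D^2\,1_{\{|S|=m\}}\bigr]&\le\Mean[X^2+Y^2]\nonumber\\
&\le\sum_v\Mean[\xi_v^2]\le m+1\le 2m. \label{eq:var}
\end{align}
The left side depends only on the distribution of $S$, so the bound holds for the original traversal. Dividing by $m^2$ gives the main result.

\smallskip
\begin{theorem}\label{thm:main}
Run any traversal on $RG(p_k)$, with any degree sequence. Let $A$ be any event of positive probability on which it collects $m=fn$ nodes. Then, for every $g:V\to[0,1]$,
\begin{equation}\label{eq:main}
\Mean\Bigl[\Bigl(\frac{g(S)}{m}-\frac1m\sum_v\pi_v\,g(v)\Bigr)^{2}\Bigm|A\Bigr]\le\frac{2}{m\,\Prob(A)}.
\end{equation}
In particular, $\Mean[(\est q_k-q_k(f))^2\mid A]\le 2/(m\Prob(A))$ for each $k$, and
\begin{equation}\label{eq:tv}
\frac12\sum_k\bigl|\Mean[\est q_k\mid A]-q_k(f)\bigr|\le\sqrt{\frac{2}{m\,\Prob(A)}} .
\end{equation}
For a traversal that always restarts, we can take $\Prob(A)=1$.
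\end{theorem}
\smallskip

To obtain the two special cases, let $g$ indicate that $k_v$ lies in a set $K$. The difference in Eq.~(\ref{eq:main}) is then $\sum_{k\in K}(\est q_k-q_k(f))$. Take $K=\{k\}$ for the first case. For the second, take $K=\{k:\Mean[\est q_k\mid A]>q_k(f)\}$ and apply Jensen's inequality. This completes the proof.\hfill$\blacksquare$

Similarly, $g(v)=k_v/k_{\max}$ shows that the expected average degree in $S$ differs from $\langle k^*\rangle$ by at most $k_{\max}$ times the right side of Eq.~(\ref{eq:tv}), where $k_{\max}$ is the largest degree. We now derive the properties of the bias that accompany the formula in~\cite{KMT}.

\smallskip
\subsubsection{Equivalence of traversals and weighted sampling}
A draw adds $v$ with probability $k_v/\sum_{u\notin S}k_u$, whatever the selection rule. So after the seed, every traversal with restarts is exactly degree-weighted sampling without replacement. A traversal that dies out produces an initial segment of such a sample.

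Even the length of this segment has the same joint distribution with the sample for all techniques that continue while $S$ has a free stub, such as BFS and DFS. To see this, let $s$ count the free stubs of $S$, and let $z=s+\sum_{u\notin S}k_u$. A step adds $v\notin S$ with probability $k_v/(z-1)$, and then changes $s$ by $k_v-2$. Otherwise it changes $s$ by $-2$. The rule plays no part in these transitions.

\smallskip
\subsubsection{The two ends of the curve}
Let $x=1-t$ and $w_k=1+x+\dots+x^{k-1}$, with $w_0=0$. Since $1-x^k=t\,w_k$,
\begin{equation}\label{eq:w}
q_k(f)=\frac{p_k\,w_k}{\sum_l p_l\,w_l}.
\end{equation}
As $f\to0$ we have $x\to1$ and $w_k\to k$, so $q_k(f)\to k\,p_k/\langle k\rangle$, the bias of a random walk. If $p_0=0$ and $f=1$, then $x=0$ and $q_k(f)=p_k$.

\smallskip
\subsubsection{The bias decreases with $f$}
For $x>0$ and $k\ge1$, the number $c_k=x\,w_k'/w_k$ is the average of $0,\dots,k-1$ with weights $1,\dots,x^{k-1}$. It strictly increases with $k$, because each new value exceeds all the earlier ones. Differentiating Eq.~(\ref{eq:w}) gives
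\[
x\,\frac{d\langle k^*\rangle}{dx}=\mathrm{Cov}_q(k,c_k)\ge0 .
\]
Since $x$ falls as $f$ grows, $\langle k^*\rangle$ decreases in $f$. The decrease is strict unless all positive degrees are equal.

The same holds draw by draw in degree-weighted sampling (cf.~\cite{Yu}), by a standard exchange. Suppose that the unsampled nodes have total degree $R$. The next two draws give $u$ and then $v$ with probability $k_uk_v/(R(R-k_u))$. If $k_u>k_v$, this exceeds the probability of the opposite order. So the expected degree cannot increase from one draw to the next.

\subsection{Comments on the error term and graph connectivity}\label{sec:comments}

{\em The error term is necessary.} Let $n$ be a multiple of 4, let $p_1=p_2=f=\frac12$, and run BFS from a fixed seed. Eq.~(\ref{eq:q}) gives $q_1(f)=(3-\sqrt5)/2$, which is irrational. But $\Mean[\est q_1\mid |S|=m]$ is rational, with or without restarts. So Eq.~(\ref{eq:q}) is not an identity for any such $n$.

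{\em So is some dependence on $\Prob(A)$.} In the same example, every component is a path or a cycle. Without restarts, the event $|S|=m$ has positive probability, but on it $\est q_1\le 2/m$, far from $q_1(f)\approx0.38$.

{\em Traversals without restarts.} Theorem~\ref{thm:main} gives Eq.~(\ref{eq:q}) in the limit whenever $m\Prob(A)\to\infty$. For example, fix $p_k$ with finite support, $p_1>0$ and $\sum_k k(k-2)p_k>0$. The largest component then holds a fraction of the nodes that converges in probability to some $\gamma>0$ \cite[Theorem~2.3]{JL}. For BFS from a uniform seed and any fixed $f<\gamma$, the probability of $|S|=m$ therefore stays bounded away from zero, and the error is $O(n^{-1/2})$. The event $A$ may also require $G$ to be connected or simple.

{\em Rare events.} Bernstein's inequality~\cite{BLM} states that a sum $Z$ of independent centered variables, each at most 1 in absolute value and with total variance at most $\sigma^2$, satisfies $\Prob(|Z|\ge y)\le2\exp(-y^2/(2\sigma^2+2y/3))$. Apply it with $\sigma^2=m$ to $X$ and to $Y$, leaving out the term of the seed. By Eq.~(\ref{eq:between}), for $0<\varepsilon\le1$,
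\[
\Prob\bigl(|S|=m,\ |D|\ge\varepsilon m+1\bigr)\le4\,e^{-3\varepsilon^2m/8}.
\]
So the formula holds in the limit $m\to\infty$ as long as $\Prob(A)=e^{-o(m)}$. By a union bound, the last inequality also holds for a seed that depends on $G$, with an extra factor $n$.

\section{Correcting for node degree bias}\label{sec:correct}

Assume that $p_0=0$ and that $n$ is known. The correction in \cite[Section~VI-C]{KMT} reweights the sample, and adjusts $t$ until the reweighted distribution reproduces the true coverage. Its solution $\est t$ and its estimate $\est p_k$ are given by
\[
\sum_{v\in S}\frac{1}{1-(1-\est t\,)^{k_v}}=n,\qquad
\est p_k=\frac{f\,\est q_k}{1-(1-\est t\,)^k}.
\]
The sum decreases continuously and strictly from $\infty$ to $m$ on $(0,1]$, so $\est t$ exists and is unique. The $\est p_k$ add up to one.

We can bound the error without estimating $\est t-t$. Fix a set $K$ of degrees. Let $B=\{v:k_v\in K\}$ and $\est p(K)=\sum_{k\in K}\est p_k$, and define $p(K)=|B|/n$. For $C\subseteq V$, put
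\[
H(C)=\frac1n\sum_{v\in S\cap C}\frac1{\pi_v}.
\]
Replacing $t$ by $\est t$ moves all the weights $1/\pi_v$ in the same direction. It turns $H(B)$ into $\est p(K)$, and $H(V\setminus B)$ into $1-\est p(K)$. Hence $\est p(K)$ lies between $H(B)$ and $1-H(V\setminus B)$.

Since $t\le\pi_v\le k_vt$, the function $g(v)=1_{\{v\in C\}}\,t/\pi_v$ takes values in $[0,1]$, and $f\le\langle k\rangle t$. For this $g$, Eq.~(\ref{eq:main}) reads
\[
\Mean\Bigl[\Bigl(H(C)-\frac{|C|}{n}\Bigr)^2\Bigm|A\Bigr]\le\frac{2\,(f/t)^2}{m\,\Prob(A)}\le\frac{2\langle k\rangle^2}{m\,\Prob(A)} .
\]
Adding the bounds for $C=B$ and $C=V\setminus B$ proves the following.

\smallskip
\begin{theorem}\label{thm:correct}
In the setting of Theorem~\ref{thm:main}, with $p_0=0$, every set $K$ of degrees satisfies
\[
\Mean\bigl[(\est p(K)-p(K))^2\bigm|A\bigr]\le\frac{4\langle k\rangle^2}{m\,\Prob(A)} .
\]
\end{theorem}

\section{Conclusion and Future Directions}\label{sec:conclusion}

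The BFS bias formula of~\cite{KMT} holds because the sample can be nested with a set of independently chosen nodes. This gives a short proof for all degree sequences and traversal rules, with an explicit error for both the formula and its correction. Eq.~(\ref{eq:tv}) bounds the bias by the fluctuations of a single run, so the true error of the expectation may be smaller. The proof also relies on every draw being uniform, which fails in graphs with clustering or degree correlations. Both questions would need further ideas.

\end{document}
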